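\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of Byzantine Resilience for Nonconvex
Federated Learning with $2f$-Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a server and $N$ agents, up to $f$ of which are Byzantine, and the task of minimizing the average cost of the honest agents. A theorem of Dutta, Doan and Reed states that, under $2f$-redundancy and the Polyak--\L ojasiewicz condition, local stochastic gradient descent with the comparative elimination (CE) filter converges linearly up to a noise floor. We give a short, self-contained proof. One bound on how far an honest agent travels in a round, valid on every sample path, controls both the local drift and the effect of the attack. A single expectation is taken at the end. The proof covers the whole stated range of step sizes and improves every constant in the error bound.
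\end{abstract}

\section{Introduction}

In federated learning, agents train a common model on data that they keep to themselves. Agent $i$ takes several steps of stochastic gradient descent (SGD) on its own cost $q^i:\mathbb{R}^d\to\mathbb{R}$, and a server averages the results. A Byzantine agent, which sees everything and may report anything, can move such an average wherever it likes. The server must therefore filter the reports, and it can only hope to minimize the costs of the honest agents.

\textbf{Exact fault-tolerance problem}: An unknown set $\Hcal$ of at least $N-f$ of the $N$ agents is honest, where $1\le f<N$. Whatever the others do, the task is to find
\begin{equation}\label{eq:problem}
x^*_{\Hcal}\in\argmin_{x\in\mathbb{R}^d}q^{\Hcal}(x),
\qquad q^{\Hcal}=\frac{1}{|\Hcal|}\sum_{i\in\Hcal}q^i .
\end{equation}
Gupta and Vaidya \cite{GV} identified the following condition as the one that makes this possible.

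\begin{definition}[$2f$-redundancy]
The honest costs are $2f$-redundant if $\sum_{i\in\Scal}q^i$ has the same minimizers as $q^{\Hcal}$ whenever $\Scal\subseteq\Hcal$ and $|\Scal|\ge N-2f$.
\end{definition}

Under this condition, Dutta, Doan and Reed \cite[Theorem 1]{DDR} give a convergence bound for local SGD with the comparative elimination (CE) filter, when $q^{\Hcal}$ satisfies the Polyak--\L ojasiewicz (PL) condition but need not be convex. Their argument starts from three moment estimates for the local iterates, whose proofs are omitted. It then expands the change in $q^{\Hcal}$ over a round and bounds five error terms in expectation, using a differently weighted Young inequality for each of the three cross terms.

\noindent\textbf{The main contribution} of this note is a simpler proof of that theorem. We replace the three moment estimates by one application of the triangle inequality, and the five error terms by the norm of one vector. This works because the local drift and the error of the filter are both controlled by the distance that the honest agents travel from the server's iterate. We bound that distance path by path, so it does not matter how the attack or the set of discarded agents depends on the samples.

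\subsection{Related work}

The CE filter is due to Gupta, Doan and Vaidya \cite{GDV}, who treat strongly convex costs. Discarding the gradients of largest norm was studied earlier in \cite{Ghosh,GLV}. We take two ideas from \cite{GV,GDV,DDR}: redundancy makes every honest gradient vanish at $x^*_{\Hcal}$, and each surviving Byzantine report can be compared with a discarded honest one. We know of no proof of the theorem other than that in \cite{DDR}. The sequel \cite{DD} studies a different, two-time-scale algorithm through a coupled Lyapunov function.

Our last step is the standard descent argument for biased gradients, as in Ajalloeian and Stich \cite{AS}. Robust aggregation is treated as a gradient error in \cite{AGG,GDH,RWL}, and together with local steps in \cite{AFG}. These four works assume that the aggregation error is bounded by the dispersion of the honest reports. They do not cover the CE filter, which can err even when all honest reports agree \cite[Appendix C.9]{RESAM}.

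Two other devices are borrowed. Bounding a maximal displacement in terms of itself is the usual short-time estimate for differential equations. Bounding a sum over an adversarially chosen subset by the Cauchy--Schwarz inequality is routine in robust mean estimation; see, e.g., \cite{SCV}. What we add is the pathwise combination of these ideas. The proof invokes no result of the cited papers.

\section{Local SGD with the CE filter}

Algorithm \ref{alg} is the method of \cite{GDV,DDR} with a constant step size. In round $k$, each honest agent starts at the server's iterate $\bar x_k$ and takes $\Tcal$ steps along stochastic gradients $g^i_{k,t}$ of its cost. The server averages the $N-f$ reports nearest to $\bar x_k$.\footnote{The sorting line in \cite[Algorithm 1]{DDR} is printed with $x^i_{k,1}$. The server receives only $x^i_{k,\Tcal}$, and these are the vectors sorted in \cite{GDV} and here.}

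\begin{algorithm}[ht]
\caption{Local SGD with the CE filter}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $\bar x_0\in\mathbb{R}^d$, a step size $\alpha>0$, an integer $\Tcal\ge1$.
\For{$k=0,1,\dots$}
\State Each $i\in\Hcal$ sets $x^i_{k,0}=\bar x_k$ and $x^i_{k,t+1}=x^i_{k,t}-\alpha g^i_{k,t}$ for $0\le t<\Tcal$, and reports $x^i_{k,\Tcal}$.
\State Each $i\notin\Hcal$ reports an arbitrary vector $x^i_{k,\Tcal}$.
\State Let $\Fcal_k$ consist of the $N-f$ agents with smallest $\|x^i_{k,\Tcal}-\bar x_k\|$, with ties broken arbitrarily.
\State $\bar x_{k+1}=\frac{1}{N-f}\sum_{i\in\Fcal_k}x^i_{k,\Tcal}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main results}

We use the assumptions of \cite{DDR}, except that the samples need not be independent or identically distributed. Let $\Pcal_{k,t}$ be the $\sigma$-algebra generated by $\bar x_0,\dots,\bar x_k$ and the honest local iterates up to and including the $x^i_{k,t}$.

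\begin{assump}\label{as:smooth}
For $i\in\Hcal$ and $x,y\in\mathbb{R}^d$, we have $\|\nabla q^i(x)-\nabla q^i(y)\|\le L\|x-y\|$.
\end{assump}

\begin{assump}[PL condition and quadratic growth]\label{as:PL}
There is $\mu>0$ such that, for all $k$,
\[
\|\nabla q^{\Hcal}(\bar x_k)\|^2\ge 2\mu\big(q^{\Hcal}(\bar x_k)-q^{\Hcal}(x^*_{\Hcal})\big)\ge\mu^2\|\bar x_k-x^*_{\Hcal}\|^2 .
\]
\end{assump}

\begin{assump}\label{as:noise}
For $i\in\Hcal$, the noise $\xi^i_{k,t}=g^i_{k,t}-\nabla q^i(x^i_{k,t})$ satisfies
\[
\E[\xi^i_{k,t}\mid\Pcal_{k,t}]=0,\qquad \E[\|\xi^i_{k,t}\|^2\mid\Pcal_{k,t}]\le\sigma^2 .
\]
\end{assump}

If \eqref{eq:problem} has several solutions, the one in Assumption \ref{as:PL} may depend on $\bar x_k$. The first two assumptions give
\begin{equation}\label{eq:sandwich}
\mu\|\bar x_k-x^*_{\Hcal}\|\le\|\nabla q^{\Hcal}(\bar x_k)\|\le L\|\bar x_k-x^*_{\Hcal}\| .
\end{equation}
We may thus assume $\mu\le L$, since otherwise every iterate is optimal and the theorem below is trivial. Its proof is in the Appendix.

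\begin{thm}\label{thm}
Suppose that $2f$-redundancy and Assumptions \ref{as:smooth}--\ref{as:noise} hold, and that
\begin{equation}\label{eq:cond}
\alpha\le\frac{\mu}{72L^2\Tcal},\qquad \frac{f}{N-f}\le\frac{\mu}{3L}.
\end{equation}
Then the errors $\delta_k=\E[q^{\Hcal}(\bar x_k)-q^{\Hcal}(x^*_{\Hcal})]$ of Algorithm \ref{alg} satisfy, for all $k\ge0$,
\begin{equation}\label{eq:main}
\delta_{k+1}\le\Big(1-\frac{\alpha\mu\Tcal}{4}\Big)^{k+1}\delta_0
+\frac{6L\Tcal\alpha\sigma^2}{\mu}+\frac{50\sigma^2f}{\mu|\Hcal|}.
\end{equation}
In particular, comparing term by term, they satisfy the bound of \cite[Theorem 1]{DDR}:
\begin{equation}\label{eq:DDR}
\delta_{k+1}\le\Big(1-\frac{\alpha\mu\Tcal}{36}\Big)^{k+1}\delta_0
+\frac{180L\Tcal\alpha\sigma^2}{\mu}+\frac{72\Tcal\sigma^2f}{\mu|\Hcal|}.
\end{equation}
\end{thm}

\begin{remark}
The conditions \eqref{eq:cond} are exactly those stated in \cite{DDR}. The argument there takes $|\Hcal|=N-f$, and its last step uses the smaller step size $\alpha\le\mu^2/(72L^3\Tcal)$. We need neither restriction. The extra factor $\mu/L$ arises from bounding the squared length of the server's step agent by agent. In our proof that term stays attached to the linear term, and we complete the square.
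\end{remark}

\section{Examples}

Two scalar examples explain features of the statement and of its proof. Neither is used in the proof.

First, the convention $f\ge1$, which is implicit in \cite{DDR}, cannot be dropped. For $f=0$ redundancy says nothing. Take $N=\Tcal=2$, $q^1(x)=x^2/2+x$ and $q^2(x)=-x$, so that $L=1$, $\mu=1/2$ and $x^*_{\Hcal}=0$. With exact gradients, $\bar x_0=0$ gives $\bar x_1=\alpha^2/2$, and \eqref{eq:DDR} fails for small $\sigma$. Our proof does apply unchanged to $f=0$ if $\nabla q^i(x^*_{\Hcal})=0$ for all $i$, a property that the argument of \cite{DDR} also uses.

Second, it matters that the discarded agents are chosen after the samples are drawn. Take $f=\Tcal=1$, $\bar x_0=0$, and $n$ honest agents with cost $x^2/2$. Let their noises be independent, equal to each of $\pm\sigma\sqrt n$ with probability $1/(2n)$, and zero otherwise. Let the one Byzantine agent report $0$. With probability $1-(1-1/n)^n>1/2$ some honest agent moves, and then one such agent is discarded. The difference $V$ between $\bar x_1$ and the honest average therefore has $\E[V^2]>\alpha^2\sigma^2/(2n)$. For $n\ge24$ this exceeds the intermediate bound $12\alpha^2\sigma^2/n^2$ in \cite{DDR}, which applies a moment estimate for a fixed agent to a discarded one. The pathwise estimate \eqref{eq:e} below avoids this difficulty.

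\begin{thebibliography}{99}

\bibitem{GV}
N.~Gupta and N.~H. Vaidya, ``Fault-tolerance in distributed optimization: The case of redundancy,'' in \emph{Proc. PODC}, 2020, pp.~365--374.

\bibitem{DDR}
A.~Dutta, T.~T. Doan, and J.~H. Reed, ``Resilient federated learning under Byzantine attack in distributed nonconvex optimization with 2-$f$ redundancy,'' arXiv:2312.10189, 2023.

\bibitem{GDV}
N.~Gupta, T.~T. Doan, and N.~Vaidya, ``Byzantine fault-tolerance in federated local SGD under $2f$-redundancy,'' \emph{IEEE Trans. Control of Network Systems}, 2023; arXiv:2108.11769.

\bibitem{Ghosh}
A.~Ghosh, R.~K. Maity, S.~Kadhe, A.~Mazumdar, and K.~Ramchandran, ``Communication-efficient and Byzantine-robust distributed learning with error feedback,'' arXiv:1911.09721, 2019.

\bibitem{GLV}
N.~Gupta, S.~Liu, and N.~H. Vaidya, ``Byzantine fault-tolerant distributed machine learning using stochastic gradient descent (SGD) and norm-based comparative gradient elimination (CGE),'' arXiv:2008.04699, 2020.

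\bibitem{DD}
A.~Dutta and T.~T. Doan, ``Resilient two-time-scale local stochastic gradient descent for Byzantine federated learning,'' arXiv:2409.03092, 2024.

\bibitem{AS}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.

\bibitem{AGG}
Y.~Allouah, R.~Guerraoui, N.~Gupta, R.~Pinot, and G.~Rizk, ``Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity,'' arXiv:2309.13591, 2023.

\bibitem{GDH}
R.~Gaucher, A.~Dieuleveut, and H.~Hendrikx, ``From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity,'' arXiv:2602.03329, 2026.

\bibitem{RWL}
B.~Ruan, X.~Wang, and Y.-F. Liu, ``Byzantine-robust distributed SGD: A unified analysis and tight error bounds,'' arXiv:2604.10179, 2026.

\bibitem{AFG}
Y.~Allouah \emph{et al.}, ``Byzantine-robust federated learning: Impact of client subsampling and local updates,'' arXiv:2402.12780, 2024.

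\bibitem{RESAM}
S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan, ``Byzantine machine learning made easy by resilient averaging of momentums,'' in \emph{Proc. ICML}, 2022, pp.~6246--6283; arXiv:2205.12173.

\bibitem{SCV}
J.~Steinhardt, M.~Charikar, and G.~Valiant, ``Resilience: A criterion for learning in the presence of arbitrary outliers,'' in \emph{Proc. ITCS}, 2018.

\end{thebibliography}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}
Put $n=|\Hcal|$, $\gamma=\alpha\Tcal$, $\rho=f/n$ and $\kappa=L/\mu\ge1$. By \eqref{eq:cond},
\begin{equation}\label{eq:small}
L\gamma\le\kappa L\gamma\le\tfrac1{72},\qquad \kappa\rho\le\tfrac13 .
\end{equation}
Fix a round $k$, drop it from the subscripts, and write $x=\bar x_k$ and $g=\nabla q^{\Hcal}(x)$. For $i\in\Hcal$, measure the distance travelled and the noise by
\[
r_i=\frac1\gamma\max_{0\le t\le\Tcal}\|x^i_t-x\|,\qquad
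s_i=\frac1\Tcal\sum_{t<\Tcal}\|\xi^i_t\|,
\]
and let
\[
s=\Big(\frac1n\sum_{i\in\Hcal}s_i^2\Big)^{1/2},\qquad
\xi=\frac1{n\Tcal}\sum_{i\in\Hcal}\sum_{t<\Tcal}\xi^i_t .
\]
Note that $\|\xi\|\le\frac1n\sum_{i\in\Hcal}s_i\le s$.

\smallskip
\emph{Step 1: the distance travelled.}
Let $i\in\Hcal$. Since $n-1\ge N-2f$, the point $x^*_{\Hcal}$ minimizes the sum of the costs over $\Hcal\setminus\{i\}$ as well as over $\Hcal$. Subtracting the gradients of these sums gives $\nabla q^i(x^*_{\Hcal})=0$. Hence $\|\nabla q^i(x)\|\le L\|x-x^*_{\Hcal}\|\le\kappa\|g\|$ by \eqref{eq:sandwich}. Also,
\begin{equation}\label{eq:drift}
\|\nabla q^i(x^i_t)-\nabla q^i(x)\|\le L\gamma r_i ,
\end{equation}
so local step $t$ has length at most $\alpha(\kappa\|g\|+L\gamma r_i+\|\xi^i_t\|)$. Adding the $\Tcal$ lengths gives $r_i\le\kappa\|g\|+L\gamma r_i+s_i$, and therefore
\begin{equation}\label{eq:r}
r_i\le\tfrac{72}{71}\big(\kappa\|g\|+s_i\big).
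\end{equation}

\emph{Step 2: the server's direction.}
For every agent let $u_i=(x-x^i_{\Tcal})/\gamma$, and let $u$ be the average of the $u_i$ over $\Fcal$. Then $\bar x_{k+1}=x-\gamma u$. Let $\Rcal=\Hcal\setminus\Fcal$ be the set of discarded honest agents, so that $|\Rcal|\le f$. We have
\[
nu-\sum_{i\in\Hcal}u_i=\Big[(n-|\Fcal|)\,u+\sum_{i\in\Fcal\setminus\Hcal}u_i\Big]-\sum_{i\in\Rcal}u_i .
\]
The bracket is a sum of $(n-|\Fcal|)+|\Fcal\setminus\Hcal|=|\Rcal|$ vectors, each a retained $u_i$ or the average of the retained ones. By the rule of the filter, none is longer than any discarded $u_i$. The right-hand side thus has norm at most $2\sum_{i\in\Rcal}\|u_i\|\le2\sum_{i\in\Rcal}r_i$.

For honest $i$ we have $u_i=\frac1\Tcal\sum_{t<\Tcal}(\nabla q^i(x^i_t)+\xi^i_t)$. By \eqref{eq:drift}, the honest average $\frac1n\sum_{i\in\Hcal}u_i$ is within $\frac{L\gamma}{n}\sum_{i\in\Hcal}r_i$ of $g+\xi$. Hence $u=g+\xi+e$, where
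\begin{equation}\label{eq:e}
\|e\|\le\frac{L\gamma}{n}\sum_{i\in\Hcal}r_i+\frac2n\sum_{i\in\Rcal}r_i
\le\frac{72}{71}\Big[(L\gamma+2\rho)\kappa\|g\|+(L\gamma+2\sqrt\rho)\,s\Big].
\end{equation}
Here we used \eqref{eq:r} and the Cauchy--Schwarz bound $\sum_{i\in\Rcal}s_i\le\sqrt{fn}\,s$. By \eqref{eq:small}, the coefficient of $\|g\|$ in \eqref{eq:e} is at most $\frac{49}{71}<\frac1{\sqrt2}$. Since $(a+b)^2\le\frac32a^2+3b^2$ and $3(\frac{72}{71})^2<\frac{25}{8}$, we get
\begin{equation}\label{eq:e2}
\|e\|^2\le\tfrac34\|g\|^2+\tfrac{25}{8}(2L^2\gamma^2+8\rho)s^2
\le\tfrac34\|g\|^2+(L\gamma+25\rho)s^2 .
\end{equation}

\emph{Step 3: descent.}
We have $\|u\|^2\le2\|g+e\|^2+2s^2$ and $L\gamma\le\frac12$. As $\nabla q^{\Hcal}$ is $L$-Lipschitz,
\begin{align*}
q^{\Hcal}(\bar x_{k+1})-q^{\Hcal}(x)
&\le-\gamma g^{\top}u+\tfrac{L\gamma^2}{2}\|u\|^2\\
&\le-\gamma g^{\top}\xi-\gamma g^{\top}(g+e)+\tfrac\gamma2\|g+e\|^2+L\gamma^2s^2\\
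&=-\gamma g^{\top}\xi+\tfrac\gamma2\big(\|e\|^2-\|g\|^2\big)+L\gamma^2s^2\\
&\overset{\eqref{eq:e2}}{\le}-\gamma g^{\top}\xi-\tfrac\gamma8\|g\|^2+\tfrac\gamma2(3L\gamma+25\rho)s^2 .
\end{align*}
Everything so far holds on each sample path, and we now take expectations. We may assume $\delta_0<\infty$ and, inductively, $\delta_k<\infty$, so that $g$ is square integrable by \eqref{eq:sandwich} and Assumption \ref{as:PL}. Since $g$ is $\Pcal_{k,0}$-measurable and $s_i^2\le\frac1\Tcal\sum_{t<\Tcal}\|\xi^i_t\|^2$, Assumption \ref{as:noise} gives $\E[g^{\top}\xi]=0$ and $\E[s^2]\le\sigma^2$. Assumption \ref{as:PL} gives $\E\|g\|^2\ge2\mu\delta_k$. Thus
\[
\delta_{k+1}\le\Big(1-\frac{\mu\gamma}{4}\Big)\delta_k+\frac\gamma2(3L\gamma+25\rho)\sigma^2 .
\]
Iterating, with $0<\mu\gamma<1$ and $\sum_{j\ge0}(1-\mu\gamma/4)^j=4/(\mu\gamma)$, gives \eqref{eq:main}.
\end{proof}

\end{document}
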